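# Hysteretic Integrators for Primal-Dual Dynamics: Optimal Tracking on Compact Sets without Strict Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear phase lead makes primal-dual dynamics converge without strict convexity, but it damps slow oscillations poorly. We replace each integrator by a hysteresis element with an infinite-dimensional state. The element is time-invariant and incrementally passive, and on a box it acts on each coordinate separately. For time-varying monotone Lipschitz problems on a compact convex set of diameter $D$, we prove that the gap at time $t$ is $O(D^2/(t-s)+DV(s,t))$ for all $s<t$ at once, where $V$ is the variation of the data. The constant is absolute. A sampled version satisfies the same bound and matches a lower bound for deterministic distributed algorithms. With other constants, the bound survives feedback with any stable passive linear plant, and a variant has an $O(1/t)$ residual on unbounded domains for constant data with a KKT point. Finally, no finite-gain algorithm that is linear for small signals satisfies the tracking bound, even if it is time-varying and has infinite memory.

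**Keywords:** Primal-dual dynamics; Passivity; Hysteresis; Distributed optimization; Time-varying optimization.

## 1 Introduction

Primal-dual dynamics [1] solve a convex program with one integrator per variable. They can run permanently inside a network, since a node needs only its own gradient signal and keeps no clock. They are also passive, so they can be connected to physical plants and communication channels [2,3,4].

Without strict convexity these dynamics may oscillate forever. Yamashita, Hatanaka, Yamauchi and Fujita [5] restored convergence by adding stable zeros to the primal integrators. Their simulations suggest that the choice of passive blocks also affects speed. This raises the question of how fast a network of passive, time-invariant blocks can be.

Known results suggest a conflict between speed and this structure. Stationary linear methods with finite memory cannot beat the last-iterate rate $t^{-1/2}$ [6]. Anchoring attains the optimal rate $1/t$ [7,8], but its damping fades with time, so it responds poorly to a late change in the data. State-dependent anchoring [9] uses norms of the whole state. For time-varying games without strong monotonicity, the bounds in [10,11] are sums over time. Kamijima et al. [12] obtain accelerated tracking at every step without strong convexity. Their result concerns minimization, and their momentum is computed from a global norm.

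In this paper, we remove the conflict by producing the phase lead with hysteresis. The mechanism is known in mechanics: Krejčí's second-order energy inequality for scalar hysteresis with convex loops gives $1/t$ decay for oscillators and wave equations [13]. We construct an element for an arbitrary compact convex set and prove a dimension-free dissipation inequality for it by a different argument, based on self-similarity.

The main contributions are the following.

(i) On compact convex sets, the dynamics recover at rate $1/(t-s)$ after any change at an unknown time $s$, and track drift of unknown speed at every instant (Theorem 6). For the sampled version, both rates are optimal up to an absolute constant among deterministic local algorithms on networks of unrestricted size (Theorem 9).

(ii) No finite-gain algorithm that is linear for small signals has this guarantee (Theorem 10). This covers the filters of [5] and anchoring with any nonincreasing schedule, with or without projection.

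Two further results are proved.

(iii) The guarantee holds with any stable passive linear plant in the loop, with a plant-dependent constant and no retuning (Theorem 7).

(iv) For constant data with a KKT point, an $O(1/t)$ residual is obtained without a prior bound on that point (Theorem 8).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for operator norms and for the norms of $L^2([0,1];\mathbb R^\nu)$ and its products with Euclidean spaces. For a closed convex set $S$, $\Pi_S$ is the projection and $N_S$ the normal cone. A map $F$ is *monotone* if $\langle F(y)-F(y'),y-y'\rangle\ge0$ for all $y,y'$. A system with state $Z$, input $v$ and output $y$ is *incrementally passive* if any two trajectories satisfy
$$\frac{d}{dt}\tfrac12\|Z-Z'\|^2\le\langle v-v',y-y'\rangle .$$

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\ \ Ax=b, \tag{1}$$
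where $f,g_1,\dots,g_m$ are convex with locally Lipschitz gradients. Let $y=(x,\mu,\lambda)\in\mathbb R^\nu$ collect the primal and dual variables, and let $\mathcal C=\{y:\lambda\ge0\}$. The map
$$F(y)=\big(\nabla f(x)+\nabla g(x)\lambda+A^\top\mu,\ \ b-Ax,\ \ -g(x)\big)$$
is monotone on $\mathcal C$. The KKT points are the solutions of $0\in F(y)+N_{\mathcal C}(y)$. We let the data depend on time and, except in Theorem 8, use only the following properties.

**Assumption 1.** The set $X\subset\mathbb R^\nu$ is compact and convex, contains $0$, and has diameter $D>0$. Each $F(t,\cdot)$ is monotone and $L$-Lipschitz on $X$. The variation
$$V(s,t)=\sup_{s=\tau_0<\dots<\tau_n=t}\ \sum_i\ \sup_{y\in X}|F(\tau_{i+1},y)-F(\tau_i,y)|$$
is finite for all $0\le s<t$.

Jumps in the data are allowed. Accuracy is measured by
$$\operatorname{gap}(t,y)=\max_{y'\in X}\langle F(t,y),y-y'\rangle .$$

The gap controls the KKT error of (1). Let $X\subset\mathcal C$ be a box. Suppose that a KKT point $y^*$ satisfies $y^*+e\in X$ for all $e\in\mathcal C$ with $|e|\le\rho$. Then, for $y\in X$,
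$$\rho\,\big|\big(\nabla f(x)+\nabla g(x)\lambda+A^\top\mu,\ Ax-b,\ \max\{g(x),0\}\big)\big|\le\operatorname{gap},\qquad -\lambda^\top g(x)\le\operatorname{gap}. \tag{2}$$
The first inequality follows from $\langle F(y),y-y^*\rangle\ge0$ by taking $y'=y^*+e$. The second follows by taking $y'=(x,\mu,0)$.

## 3 Hysteretic primal-dual dynamics and passivity

### 3.1 Linear phase lead

Consider minimizing $0$ subject to $\omega x=0$, a scaled version of the example in [5]. With the primal filter $1/s+d$ and the dual filter $1/s$, the characteristic polynomial is $s^2+d\omega^2s+\omega^2$. For small $\omega>0$, the residual has envelope of order $\omega e^{-d\omega^2t/2}$. This is of order $t^{-1/2}$ when $\omega=t^{-1/2}$.

The cause is that the fraction of energy lost per cycle vanishes with the frequency. A hysteresis loop loses the same energy at any speed, which motivates the construction below.

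### 3.2 Hysteretic primal-dual dynamics

The state is a path that starts at the origin and has velocity in $2X$. The output is the mean of the path:
$$K=\{Z:[0,1]\to\mathbb R^\nu\mid Z(0)=0,\ \ Z(q')-Z(q)\in2(q'-q)X\ \text{ for } q<q'\},\qquad BZ=\int_0^1Z(q)\,dq .$$
The set $K$ is convex, and it is compact in $L^2$ by the Arzelà–Ascoli theorem. Two of its paths differ by at most $2qD$ at $q$, so $\operatorname{diam}K\le2D/\sqrt3$.

We have $BK=X$, since $BZ=\int_0^1(1-q)\,\partial_qZ\,dq$ and the path $q\mapsto2qy$ has mean $y$. Also $\|B\|=1$, and $B^*v$ is the constant function $v$.

The *hysteretic integrator* is the system
$$\dot Z+N_K(Z)\ni B^*v,\qquad y=BZ, \tag{3}$$
and the *hysteretic primal-dual dynamics* are (3) with
$$v=-F(t,y). \tag{4}$$
Solutions are absolutely continuous and satisfy (3) almost everywhere.

If $X$ is a product of sets, so is $K$, and (3) splits into one element per factor. For an interval the element is explicit.

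**Lemma 1.** *Let $X=[a^-,a^+]$. For $Z\in K$ and $w\in\mathbb R$,*
$$\Pi_K(Z+B^*w)(q)=\min\{2qa^+,\max\{2qa^-,Z(q)+w\}\}. \tag{5}$$
*For locally integrable $v$, each $Z(q)$ in (3) is an integrator of $v$ saturated at the ends of $2qX$. The branches $q$ lying at a given end form an initial segment of $[0,1]$.*

*Proof.* See Appendix A.1. ∎

**Remark.** On a box, (3) has the parallel structure of the filters in [5], with saturated branches in place of leaky ones. It is then a Prandtl–Ishlinskii operator of stop type [13,14]. Starting from $Z=0$, the state under (5) is piecewise linear and gains at most one breakpoint per update. For general $X$, evaluating $\Pi_K$ is an infinite-dimensional convex problem, and our bounds count only evaluations of $F$.

### 3.3 Passivity analysis

**Lemma 2.** *The system (3) is incrementally passive, and $|\dot y|\le\|\dot Z\|\le|v|$ almost everywhere.*

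*Proof.* The first claim is the monotonicity of $N_K$. A normal vector at $Z(t)$ is orthogonal to $\dot Z(t)$. Hence $\|\dot Z\|^2=\langle B^*v,\dot Z\rangle$, which gives the second claim. ∎

So the element has no more gain than an ordinary integrator. The next lemma is the key estimate. It says that the velocity is damped at every rate $\delta$ simultaneously, up to an error of order $\delta^3$.

**Lemma 3.** *For each $\delta\in(0,1/2]$ there is a function $Q_\delta:K\to[0,2\delta^2D^2]$ with the following property. If $Z\in K$, $w\in\mathbb R^\nu$, $Z^+=\Pi_K(Z+B^*w)$ and $U=Z^+-Z$, then*
$$2\langle B^*w-U,U\rangle\ \ge\ Q_\delta(Z^+)-Q_\delta(Z)+\tfrac\delta2\|U\|^2-72\delta^3D^2 .$$

*Proof.* See Appendix A.2. ∎

We next place the element in a loop that may have further states $p$. Let $\zeta=(Z,p)\in\mathcal K=K\times\mathcal P$, where $\mathcal P$ is a closed convex subset of a Euclidean space, and consider
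$$\dot\zeta+N_{\mathcal K}(\zeta)+\mathcal A(t,\zeta)\ni0. \tag{6}$$
We call $\mathcal A$ *admissible* if it is monotone and $L$-Lipschitz on $\mathcal K$, has finite variation $V(s,t)$ in the sense of Assumption 1, and has its first component in the range of $B^*$. The loop (3)–(4) is the case with no $p$ and $\mathcal A=B^*F(t,BZ)$.

The sampled version of (6) is the extragradient method [15]. With $t_k=t_0+kh$ and $\mathcal A_k=\mathcal A(t_k,\cdot)$, it reads
$$\bar\zeta_k=\Pi_{\mathcal K}(\zeta_k-h\mathcal A_k(\zeta_k)),\qquad \zeta_{k+1}=\Pi_{\mathcal K}(\zeta_k-h\mathcal A_k(\bar\zeta_k)). \tag{7}$$
Define the residual
$$r(t)=\operatorname{dist}\big(0,\mathcal A(t,\zeta(t))+N_{\mathcal K}(\zeta(t))\big),$$
and define $r_k$ in the same way at $(t_k,\zeta_k)$. Put $V_{j,k}=V(t_j,t_k)$ and
$$U_k=Z_{k+1}-Z_k,\qquad\varepsilon_k=h\big(\mathcal A_k(\zeta_{k+1})-\mathcal A_k(\bar\zeta_k)\big),\qquad r_k^+=\|\varepsilon_k-(\zeta_{k+1}-\zeta_k)\|/h .$$

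**Lemma 4.** *Let $\mathcal A$ be admissible and $hL\le1/2$. Then $r_k^+\le r_k$ and $r_{k+1}\le r_k^++V_{k,k+1}$. Moreover, for $j<k$ and $\delta\in(0,1/2]$,*
$$\sum_{l=j}^{k-1}\Big(3\|\varepsilon_l\|^2+\tfrac\delta2\|U_l\|^2\Big)\le h^2(r_j+V_{j,k})^2+2\delta^2D^2+72(k-j)\delta^3D^2. \tag{8}$$

*Proof.* See Appendix A.3. ∎

That the extragradient residual does not increase for constant data is due to Cai, Oikonomou and Zheng [16]. Inequality (8) adds the dissipation of Lemma 3.

**Lemma 5.** *Let $\mathcal A$ be admissible. From every initial state, (6) has a unique solution, and (7) converges to it locally uniformly as $h\to0$. For $T=t-s>0$ and every $\Lambda\ge1$,*
$$r(t)\le r(s)+V(s,t), \tag{9}$$
$$\Big(\frac1T\int_s^t\|\dot Z\|^2\Big)^{1/2}\le\frac2\Lambda\big(r(s)+V(s,t)\big)+\frac{13\Lambda^2D}{T}. \tag{10}$$

*Proof.* See Appendix A.4. ∎

We will also use two elementary facts. By (6), $r\le\|\dot\zeta\|$ almost everywhere. The residual is lower semicontinuous in the state, because the graph of $N_{\mathcal K}$ is closed under strong-weak limits of sequences.

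## 4 Convergence analysis

We now state the main result.

**Theorem 6.** *Suppose that Assumption 1 holds, and take any initial state in $K$.*

*(a) The dynamics (3)–(4) satisfy, for all $0\le s<t$,*
$$\operatorname{gap}(t,y(t))\le\frac{5200\,D^2}{t-s}+2D\,V(s,t). \tag{11}$$

*(b) If $hL\le1/2$, the sampled outputs $y_k=BZ_k$ satisfy (11) with $s=t_j$ and $t=t_k$, for all $j<k$.*

*(c) If $F$ does not depend on time, then $y(t)$ converges to a point with zero gap.*

*Proof.* We start with the sampled system.

*Step 1: one window.* Let $m=k-i\ge128$ and $\delta=64/m$. There is no state $p$, so $h^2(r_l^+)^2\le2\|U_l\|^2+2\|\varepsilon_l\|^2$. Each term on the left of (8) is therefore at least $\delta h^2(r_l^+)^2/4$, and
$$16h^2\min_{i\le l<k}(r_l^+)^2\le h^2(r_i+V_{i,k})^2+4610\,\delta^2D^2 .$$
Lemma 4 gives $r_k\le r_l^++V_{i,k}$ for each such $l$. Hence
$$r_k\le\tfrac14r_i+\tfrac54V_{i,k}+\frac{1100\,D}{mh}. \tag{12}$$

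*Step 2: induction on the window length.* We claim that, with $n=k-j\ge1$,
$$r_k\le\frac{4500\,D}{nh}+\tfrac54V_{j,k}. \tag{13}$$
Since $hr_j^+\le\frac32\operatorname{diam}K\le2D$, we always have $r_k\le2D/h+V_{j,k}$. This proves (13) for $n<256$.

For $n\ge256$, take $i=j+\lceil n/2\rceil$. Apply (13) on $[j,i]$ and (12) on $[i,k]$. Because $1100/\lfloor n/2\rfloor\le2250/n$, we obtain
$$r_k\le\frac{2250D}{nh}+\tfrac5{16}V_{j,i}+\tfrac54V_{i,k}+\frac{2250D}{nh},$$
which implies (13).

*Step 3: continuous time and the gap.* Start (7) from $Z(s)$ with $h=(t-s)/n$ and let $n\to\infty$. Lemma 5 and lower semicontinuity give
$$r(t)\le\frac{4500\,D}{t-s}+\tfrac54V(s,t). \tag{14}$$
Since $BK=X$, every $\eta\in N_K(Z)$ satisfies
$$\operatorname{gap}(t,BZ)=\max_{Z'\in K}\langle B^*F(t,BZ),Z-Z'\rangle\le\|B^*F(t,BZ)+\eta\|\operatorname{diam}K .$$
Thus the gap is at most $2D/\sqrt3$ times the residual. Parts (a) and (b) follow from (14) and (13).

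For (c), $r(t)\to0$ and $K$ is compact, so $Z(t)$ has a cluster point that is an equilibrium. The distance to an equilibrium is nonincreasing by monotonicity. Hence $Z(t)$ converges to it. ∎

The time $s$ appears only in the bound, so it can be chosen in hindsight. If the data stop changing at time $s$, the gap is $O(D^2/(t-s))$, whatever happened before. If $V(s,t)\le\vartheta(t-s)$ for all $s<t$, the choice $t-s=\min\{t,\sqrt{D/\vartheta}\}$ gives
$$\operatorname{gap}(t,y(t))=O\big(D^2/t+D\sqrt{D\vartheta}\big)$$
at every time, although the dynamics do not know $\vartheta$.

Next, we let part of the gradient signal come from a plant:
$$\dot p=A_pp+B_py,\qquad v=-F(t,y)-C_pp-D_py. \tag{15}$$
We assume that $A_p$ is Hurwitz and that the plant is passive with storage $|p|^2/2$, that is,
$$p^\top(A_pp+B_py)\le y^\top(C_pp+D_py)\quad\text{for all }p,y. \tag{16}$$
Strict passivity is not required. The problem to be solved is the steady-state one, given by
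$$\bar F(t,y)=F(t,y)+(D_p-C_pA_p^{-1}B_p)y .$$

**Theorem 7.** *Suppose that Assumption 1 and (16) hold and that $A_p$ is Hurwitz. There is a constant $c_P$, depending only on the plant, such that the loop (3), (15) satisfies*
$$\max_{y'\in X}\langle\bar F(t,y(t)),y(t)-y'\rangle\le c_PD\Big(\frac{D+|p(0)|}{t-s}+V(s,t)\Big)$$
*whenever $s\ge0$ and $t\ge s+1$.*

*Proof.* Below, $c_P$ may change from line to line. By (16), the map
$$\mathcal A=\big(B^*(F(t,y)+C_pp+D_py),\ -A_pp-B_py\big)$$
is admissible and has the same variation as $F$. Its residual satisfies $|\dot p|\le r$. Since $\ddot p=A_p\dot p+B_p\dot y$ and $A_p$ is Hurwitz, there is a plant-dependent $\kappa$ such that
$$\|\dot p\|_{L^2(s,t)}\le\kappa\big(r(s)+\|\dot Z\|_{L^2(s,t)}\big).$$
With $T=t-s$, (9) and $r\le\|\dot\zeta\|$ give
$$\sqrt T\,\big(r(t)-V(s,t)\big)\le(1+\kappa)\|\dot Z\|_{L^2(s,t)}+\kappa\,r(s).$$
Use (10) with $\Lambda=16(1+\kappa)$. For $T\ge64\kappa^2$ we obtain
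$$r(t)\le\tfrac14r(s)+\tfrac54V(s,t)+c_PD/T. \tag{17}$$

Put $E=D+|p(0)|$. Since $|y|\le D$, we have $|\dot p|\le c_PE$ at all times. Regard $F(t,y)+D_py+C_pp(t)$ as time-varying data for (3). These data are monotone in $y$ by (16), and their variation is at most $V(s,t)+c_PET$. Thus (14) gives
$$r(t)\le c_PE/T+\tfrac54V(s,t) \tag{18}$$
for $1\le T\le\max\{2,128\kappa^2\}$. After enlarging $c_P$ once, bisection and (17) extend (18) to all $T\ge1$, as in Step 2 above.

Finally, $-v=\bar F(t,y)+C_pA_p^{-1}\dot p$. By Step 3, the gap of $\bar F$ is therefore at most $c_PD\,r(t)$. ∎

Using Theorem 6 for (1) requires a box that contains a KKT point. When no such box is known, we put an ordinary integrator in parallel with (3). Fix any $R>0$. Let $X$ have the factor $[-R,R]$ for each coordinate of $(x,\mu)$ and $[0,R]$ for each coordinate of $\lambda$. Consider
$$\dot Z+N_K(Z)\ni B^*v,\qquad\dot\xi+N_{\mathcal C}(\xi)\ni v,\qquad y=\xi+BZ,\qquad v=-F(y), \tag{19}$$
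with $Z(0)=0$ and $\xi(0)=0$.

**Theorem 8.** *Suppose that (1) has constant data and a KKT point $y^*$. Then the output of (19) converges to a KKT point, and, with an absolute constant $c$,*
$$\operatorname{dist}\big(0,F(y(t))+N_{\mathcal C}(y(t))\big)\le\frac ct\Big(\sqrt\nu\,R+\frac{|y^*|^2}{R}\Big).$$

*Proof.* The system has the form (6) with $\mathcal A=(B^*F(y),F(y))$. Since $\langle F(y),y-y^*\rangle\ge0$,
$$\frac d{dt}\tfrac12\big(\|Z\|^2+|\xi-y^*|^2\big)\le-\langle B^*v-\dot Z,Z\rangle\le0. \tag{20}$$
We may therefore restrict $\xi$ to a large ball whose boundary is never reached. On this set $\mathcal A$ is Lipschitz, so Lemma 5 applies with $V=0$.

By Lemma 1, almost everywhere a branch $Z_i(q)$ has velocity $v_i$ when it is inside its interval, and velocity $0$ otherwise. In a $\lambda$-coordinate, comparison of saturated integrators gives $0\le Z_i(q)\le\xi_i$. Hence $N_{\mathcal C}(y)=N_{\mathcal C}(\xi)$, and it suffices to bound $r(t)$.

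Put $\pi=\xi-Z(1/2)$. If the branch $1/2$ is inside its interval, so are all branches $q\ge1/2$. Thus $|\dot Z(1/2)|\le\sqrt2\|\dot Z\|$, and
$$r\le\|\dot Z\|+|\dot\xi|\le(1+\sqrt2)\|\dot Z\|+\sum_i|\dot\pi_i|. \tag{21}$$

If $\dot\pi_i>0$, then $\dot\pi_i=v_i$ and all branches $q\le1/2$ lie at their upper end $2qR$. The integrand of $\langle B^*v-\dot Z,Z\rangle$ is nonnegative in each coordinate, so coordinate $i$ contributes at least $R\dot\pi_i/4$. The symmetric statement holds for $\dot\pi_i<0$ in an $(x,\mu)$-coordinate. In a $\lambda$-coordinate, $\pi_i\ge0=\pi_i(0)$, so the downward variation is at most the upward one. Integrating (20) gives
$$\sum_i\int_0^\infty|\dot\pi_i|\,dt\le4|y^*|^2/R .$$

Now average (21) over $[t/2,t]$, and use (9) and (10) with $\Lambda=20$. With an absolute constant $c'$,
$$r(t)\le\tfrac14r(t/2)+c'\big(D+|y^*|^2/R\big)/t .$$
Since $r\le r(0)<\infty$, iteration gives $r(t)\le2c'(D+|y^*|^2/R)/t$. Here $D\le2\sqrt\nu R$. Convergence follows as in Theorem 6(c). ∎

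## 5 Relation to other algorithms

We first show that the rates of Theorem 6 cannot be improved. Suppose that the variables and the data are held by the nodes of a graph. Call a deterministic algorithm *local* if the output of a node at step $k$ depends only on the data of steps $l\le k$ held within $2(k-l)$ hops. The method (7) on a box is local whenever $F$ couples only neighbors. The proof below adapts the standard chain argument [17,18].

**Theorem 9.** *Let $L,D>0$ and $n\ge1$. There are a box of diameter $D$ and problems of the form (1) on a path of $3n+1$ nodes, satisfying Assumption 1, such that every local algorithm has gap at least $LD^2/(64n)$ in each of the following cases:*

*(a) at step $n$, for some constant data;*

*(b) at any prescribed step $j+n$ with $j\ge0$, for some data whose variation per step is at most $LD/n^2$.*

With $h=1/(2L)$, Theorem 6(b) gives $O(LD^2/n)$ in both cases.

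*Proof.* Let $N=3n+1$, $R=D/\sqrt{8N}$ and $X=[-R,R]^{2N}$. Take $f=0$ and
$$(Ax)_i=\tfrac L2(x_i-x_{i-1}),\qquad x_0=0,$$
so that $\|A\|\le L$. Node $i$ holds $x_i$, $\mu_i$ and $b_i$. At step $k$, let $b_i=\pm\theta_kLR/(2n)$ for $i\le n$, with a common sign, and let $b_i=0$ otherwise.

In (a), take $\theta_k=1$. In (b), let $\theta_k$ vanish up to step $j$ and rise linearly to $1$ at step $j+n$. The variation per step is then at most $LR/(2n^{3/2})\le LD/n^2$.

When $\theta_k=1$, the solution $x^*$ of $Ax=b$ lies in $[-R,R]^N$. The linear part of $F$ is skew, so $\langle F(y),y-(x^*,0)\rangle=0$. Testing the gap with the points $(x^*,\mu')$ gives
$$\operatorname{gap}\ge R\sum_i|(Ax-b)_i|\ge\tfrac12LR\,|x_N\mp R| .$$
Node $N$ is more than $2n$ hops from nodes $1,\dots,n$. At the step in question, its output is therefore the same for both signs. For one of them the gap is at least $LR^2/2=LD^2/(16N)\ge LD^2/(64n)$. ∎

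We next show that nonlinearity at small amplitudes is necessary. Minimize $-\omega\beta_2(t)x$ subject to $\omega x=\omega\beta_1(t)$. With $y=(x,\mu)$,
$$F(t,y)=\omega J(y-\beta(t)),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Take $X=[-2,2]^2$. By (2) and (11), the hysteretic dynamics satisfy
$$|\omega|\,|y(t)-\beta(t)|\le c\Big(\frac1{t-s}+|\omega|\int_s^t|\dot\beta|\Big),\qquad0\le s<t, \tag{22}$$
with an absolute constant $c$, for all real $\omega$ and all Lipschitz $\beta$ with $|\beta|\le1$.

For a signal $u$, let $|u|_t$ be its supremum and $[u]_t$ its Lipschitz constant on $[0,t]$. A causal linear operator $M$ on Lipschitz signals has *finite gain* if, for some $\Gamma$ and all $v,t$,
$$|(Mv)(0)|\le\Gamma|v(0)|,\qquad[Mv]_t\le\Gamma\big(|v|_t+[v]_t\big). \tag{23}$$
Some normalization of this kind is needed in continuous time, where any rate can be obtained by rescaling time.

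An algorithm $v\mapsto y$ is *linear for small signals with finite gain* if there are such an $M$ and some $\eta>0$ for which $y=Mv$ on $[0,t]$ whenever $v$ is Lipschitz and $|v|_t,|Mv|_t\le\eta$. With zero initial states, examples include:

- the filters $d+\sum_kc_k/(s+a_k)$ of [5], with $a_k,c_k\ge0$, even with infinitely many terms if $\sum_kc_k<\infty$;
- anchoring, $\dot y=v-a(t)y$, with any nonincreasing $a\ge0$, with or without projection onto $X$.

**Theorem 10.** *Let an algorithm be linear for small signals with finite gain, and close the loop with $v=-F(t,y)$. There are no $c,\omega_0>0$ such that (22) holds for all real $\omega$ with $0<|\omega|\le\omega_0$, all Lipschitz $\beta$ with $|\beta|\le1$, and all closed-loop solutions on finite intervals.*

*Proof.* Suppose that such constants exist. Extend $M$ to complex signals, doubling $\Gamma$. We may assume $\Gamma\ge1$, $\eta\le1$ and $\omega_0\le1/(4\Gamma)$. Work on an interval $[0,T]$. The error $e=y-\beta$ of the linear loop is
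$$e=-\Sigma_\omega\beta,\qquad\Sigma_\omega=(I+\omega MJ)^{-1}.$$

*Step 1: growth for complex $\omega$.* For $0<\alpha\le1$, define the norm
$$\mathcal N_\alpha(u)=\sup_{t\le T}e^{-\alpha t}\big(|u|_t+[u]_t/\alpha\big).$$
By (23), $[Mu]_t\le\Gamma e^{\alpha t}\mathcal N_\alpha(u)$. Integration gives $|Mu|_t\le\Gamma e^{\alpha t}\mathcal N_\alpha(u)/\alpha$. Hence $M$ has norm at most $2\Gamma/\alpha$.

With $\alpha=1$, the Neumann series shows that $\Sigma_\omega$ exists and is analytic for $|\omega|<1/(2\Gamma)$. With $\alpha=4\Gamma|\omega|$, it gives
$$|(\Sigma_\omega\beta)(t)|\le2e^{4\Gamma|\omega|t}\|\beta\|_\omega\qquad\text{for }0<|\omega|\le\omega_0, \tag{24}$$
where $\|\beta\|_\omega=|\beta|_T+[\beta]_T/|\omega|$.

*Step 2: a uniform bound for real $\omega$.* Let $\omega$ and $\beta\ne0$ be real, with $0<|\omega|\le\omega_0$, and put $m=|e|_T+2|\beta|_T$. After multiplication by $\eta/m$, the signals $\beta,y,v$ are bounded by $\eta$. They then solve the actual loop, so (22) gives
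$$|e(t)|\le\frac{c\,m}{\eta|\omega|(t-s)}+c\,(t-s)[\beta]_T. \tag{25}$$
Let $W=2c/\eta$. For $t\ge W/|\omega|$, take $t-s=W/|\omega|$, so that the first term is $m/2$. For smaller $t$, use (24). Together these yield
$$|e|_T\le\tfrac12|e|_T+\big(1+cW+2e^{4\Gamma W}\big)\|\beta\|_\omega .$$
Also, (23) gives $[e]_T\le\Gamma|\omega|(|e|_T+[e]_T)+[\beta]_T$, where $\Gamma|\omega|\le1/4$. Therefore
$$\|\Sigma_\omega\beta\|_\omega\le c_1\|\beta\|_\omega,$$
with $c_1$ independent of $\omega$ and $T$. After doubling $c_1$, this also holds for complex $\beta$.

*Step 3: extension to a sector.* For complex $\theta$,
$$I+(1+\theta)\omega MJ=(I+\omega MJ)\big(I+\theta(I-\Sigma_\omega)\big).$$
If $|\theta|\le\theta_0:=1/(2+2c_1)$, it follows that $\Sigma_{(1+\theta)\omega}$ has norm at most $2c_1$ with respect to $\|\cdot\|_\omega$.

*Step 4: contradiction.* Let $\beta$ be a constant real unit vector, and put $\varphi_T(z)=(\Sigma_{z/T}\beta)(T)$. By (24), $|\varphi_T(z)|\le2e^{4\Gamma|z|}$ for $|z|\le\omega_0T$. By Montel's theorem, along a sequence $T\to\infty$ these functions converge locally uniformly to an entire function $\varphi$. It has the same growth bound, and $\varphi(0)=\beta$.

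By Step 3, $\varphi$ is bounded on the double sector $\{(1+\theta)u:u\in\mathbb R,\ |\theta|\le\theta_0\}$. The two remaining sectors have opening less than $\pi$. The Phragmén–Lindelöf theorem states that a function of exponential type that is bounded on the sides of such a sector is bounded inside it. So $\varphi$ is bounded, and hence constant.

However, (25) with $s=0$ gives $|\varphi(z)|\le c(c_1+2)/(\eta|z|)$ for real $z\ne0$. This contradicts $|\varphi(0)|=1$. ∎

## 6 Conclusion

Replacing integrators by hysteresis elements gives primal-dual dynamics optimal recovery and tracking rates on compact sets. The dynamics remain passive and time-invariant, and on boxes they remain diagonal. No finite-gain design that is linear for small signals has the same guarantee.

The price is an infinite-dimensional state, and the constants, which we have not optimized, are large. Communication delays and noise of unbounded variation are not covered.

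## Appendix A: Proofs of the lemmas

### A.1 Proof of Lemma 1

The right side of (5) is the projection onto the larger set $K'=\{Z:Z(q)\in2qX\text{ for a.e. }q\}$. It vanishes at $q=0$. Its slopes lie in $2X$, because maxima and minima preserve this property. So it belongs to $K$ and equals the projection onto $K$.

For piecewise constant $v$, the saturated integrators evolve by repeated use of (5), so they stay in $K$. Each branch is Lipschitz with respect to the $L^1$ norm of the input, so the same holds for general $v$. They solve (3) because $N_{K'}(Z)\subset N_K(Z)$, and the solution is unique by monotonicity.

The last claim holds because $2qa^+-Z(q)$ and $Z(q)-2qa^-$ are nonnegative and nondecreasing in $q$. ∎

### A.2 Proof of Lemma 3

Put $d=2D$ and $\gamma=1-\delta$. Define
$$(SY)(q)=Y(\delta+\gamma q),\qquad G=S-I,\qquad Q_\delta(Z)=\|GZ\|^2 .$$
The operator $G$ annihilates constant functions. Paths in $K$ are $d$-Lipschitz, so $Q_\delta\le\delta^2d^2/3\le2\delta^2D^2$.

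Write $q'=(q-\delta)/\gamma$. The adjoint of $S$ is given by $(S^*Y)(q)=Y(q')/\gamma$ for $q>\delta$, and by $0$ for $q\le\delta$.

*Two test paths.* Let $\eta=B^*w-U\in N_K(Z^+)$. The first test path removes the initial piece of $Z^+$ and stretches the rest. The second attaches that piece to a shrunken copy of $Z$:
$$\hat Z(q)=\frac{Z^+(\delta+\gamma q)-Z^+(\delta)}\gamma,\qquad
\check Z(q)=\begin{cases}Z^+(q),&q\le\delta,\\ Z^+(\delta)+\gamma Z(q'),&q>\delta.\end{cases}$$
Both start at $0$ and have velocity in $2X$, so both lie in $K$. With $Y=Z-\hat Z$,
$$\check Z-Z^+=\gamma^2S^*Y,\qquad\hat Z-Z^+=-Y-U .$$
Hence $\langle\eta,S^*Y\rangle\le0$ and $\langle\eta,-Y-U\rangle\le0$. Adding these and using $G\eta=-GU$ eliminates $w$:
$$\langle\eta,U\rangle\ge\langle G\eta,Y\rangle=\langle GU,\hat Z-Z\rangle .$$

*The storage term.* We have $\hat Z-Z=U+GZ^++e$, where
$$e=\hat Z-SZ^+=\delta\hat Z-Z^+(\delta).$$
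Moreover,
$$2\langle GU,U\rangle=\|SU\|^2-\|U\|^2-\|GU\|^2,\qquad2\langle GU,GZ^+\rangle=Q_\delta(Z^+)-Q_\delta(Z)+\|GU\|^2 .$$
Therefore
$$2\langle\eta,U\rangle\ge Q_\delta(Z^+)-Q_\delta(Z)+\|SU\|^2-\|U\|^2+2\langle U,G^*e\rangle. \tag{26}$$

*The remaining terms.* Since $|U(q)|\le qd$,
$$\|SU\|^2-\|U\|^2=\frac1\gamma\Big(\delta\|U\|^2-\int_0^\delta|U|^2\Big)\ge\frac1\gamma\Big(\delta\|U\|^2-\frac{\delta^3d^2}3\Big).$$
Because $0\in X$, both $\hat Z(q)$ and $Z^+(\delta)/\delta$ lie in $2X$. Thus $|e|\le\delta d$. Also, $e$ is $\delta d$-Lipschitz. For $q>\delta$ we have $|q-q'|\le\delta$, and so
$$|(G^*e)(q)|\le\frac\delta\gamma|e(q')|+|e(q')-e(q)|\le\frac{2\delta^2d}\gamma .$$
For $q\le\delta$ we have $G^*e=-e$. It follows that
$$2|\langle U,G^*e\rangle|\le\frac{4\delta^2d}\gamma\|U\|+\delta^3d^2\le\frac1\gamma\Big(\frac\delta2\|U\|^2+8\delta^3d^2\Big)+\delta^3d^2 .$$
Insert both estimates into (26) and use $1/2\le\gamma\le1$. The coefficient of $\|U\|^2$ is at least $\delta/2$, and the error is at most $18\delta^3d^2=72\delta^3D^2$. ∎

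### A.3 Proof of Lemma 4

Drop the index $k$. Write $\zeta^+=\zeta_{k+1}$, $W=\zeta^+-\zeta$ and $\bar W=\bar\zeta-\zeta$. Put
$$\eta=-W-h\mathcal A(\bar\zeta)\in N_{\mathcal K}(\zeta^+),\qquad a=h\mathcal A(\zeta^+)+\eta=\varepsilon-W .$$
Since $\|a\|=hr^+$, we get $r_{k+1}\le r_k^++V_{k,k+1}$.

The function $\phi(Y)=\|Y\|^2+2h\langle\mathcal A(\zeta),Y\rangle$ is minimized over $\mathcal K-\zeta$ at $\bar W$. Hence
$$\phi(W)\ge\phi(\bar W)+\|W-\bar W\|^2 .$$
Also $\langle\mathcal A(\zeta),\bar W\rangle\ge-r\|\bar W\|$, so $\phi(\bar W)\ge-h^2r^2$. Monotonicity and $\|\varepsilon\|\le\frac12\|W-\bar W\|$ now give
$$\|a\|^2=\|\varepsilon\|^2-\|W\|^2-2\langle a,W\rangle\le\|\varepsilon\|^2-\phi(W)-2\langle\eta,W\rangle\le h^2r^2-3\|\varepsilon\|^2-2\langle\eta,W\rangle .$$
Both the $Z$-part and the $p$-part of $\langle\eta,W\rangle$ are nonnegative, so $r^+\le r$. By admissibility, Lemma 3 applies to the $Z$-part. Thus
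$$3\|\varepsilon_l\|^2+\tfrac\delta2\|U_l\|^2\le h^2\big(r_l^2-(r_l^+)^2\big)+Q_\delta(Z_l)-Q_\delta(Z_{l+1})+72\delta^3D^2. \tag{27}$$

From $r_l^+\le r_j+V_{j,l}$ and $r_{l+1}\le r_l^++V_{l,l+1}$ we obtain
$$r_{l+1}^2-(r_l^+)^2\le(r_j+V_{j,l+1})^2-(r_j+V_{j,l})^2 .$$
Therefore $\sum_{l=j}^{k-1}\big(r_l^2-(r_l^+)^2\big)\le(r_j+V_{j,k})^2$. Summing (27) proves (8). ∎

### A.4 Proof of Lemma 5

Uniqueness follows from monotonicity. Projections are nonexpansive, so $\|\bar\zeta_k-\zeta_k\|\le hr_k$ and $\|\zeta_{k+1}-\zeta_k\|\le2hr_k$. Lemma 4 gives $r_k\le r_0+V_{0,k}$.

On a bounded interval, the piecewise linear interpolants are therefore uniformly Lipschitz and take values in a compact subset of $\mathcal K$. Along a subsequence $h\to0$, they converge uniformly to some $\zeta$, and their derivatives converge weakly in $L^2$.

For every $\zeta'\in\mathcal K$,
$$\big\langle(\zeta_{k+1}-\zeta_k)/h+\mathcal A_k(\bar\zeta_k),\ \zeta'-\zeta_{k+1}\big\rangle\ge0 .$$
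The map $t\mapsto\mathcal A(t,\cdot)$ is continuous in the uniform norm outside a countable set. We can thus integrate this inequality over any subinterval and pass to the limit. Since $\mathcal K$ is separable, $\zeta$ solves (6) almost everywhere. By uniqueness, the whole family converges.

Now start (7) from $\zeta(s)$ with $h=T/n$. Lemma 4 and lower semicontinuity of the residual give (9). For large $n$, take $\delta=\Lambda^2/n$ in (8) and divide by $\delta nh^2/2$:
$$\frac1n\sum_{l<n}\Big\|\frac{U_l}h\Big\|^2\le\frac2{\Lambda^2}\big(r(s)+V(s,t)\big)^2+\Big(\frac4{\Lambda^2}+144\Big)\frac{\Lambda^4D^2}{T^2}.$$
Weak lower semicontinuity of the $L^2$ norm gives (10). ∎
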